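# Black-Box BoB: Exact Backward-over-Backward Takes Θ(d) FlashAttention Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

FlashBoB computes the backward-over-backward (BoB) of softmax attention with a purpose-built kernel, and obtains its I/O lower bound by embedding forward attention in BoB. We ask about the opposite direction. Can exact BoB be assembled from a few calls to the ordinary forward and backward kernels, run on modified inputs? Matrix products and convolutions admit such a reduction, and two calls suffice to approximate attention BoB.

We show that exact BoB takes $\Theta(d)$ calls, where $d$ is the head dimension. An explicit algorithm uses $2d+5$ calls of dimension $d$. On long sequences, at least $3d/2-4$ are necessary for any adaptive algorithm that sees the attention bias only through the kernels, however much it computes between calls. Without a bias, $\Omega(d)$ calls are necessary for programs that act token by token between calls. In both models we determine the whole hierarchy. Obtaining derivatives of order $p$ from kernels of order $\ell<p$ takes $\Theta(d^{p-\ell})$ calls of dimension $O(d)$, and total dimension $\Theta(d^{\lceil(p+1)/(\ell+1)\rceil})$ when calls may be arbitrarily wide. In the first model, an algorithm below the threshold must also lose a fixed fraction of the kernels' correct digits.

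## 1 Introduction

Automatic differentiation evaluates a Hessian-vector product for a constant multiple of the cost of the function [3, 4]. This guarantee assumes access to individual arithmetic operations, whereas deep learning systems are built from opaque fused kernels. For bilinear operators the difference is harmless, since the double backward of a convolution is a few more calls to its forward and backward routines.

Attention has been treated differently. FlashAttention [2] supplies the forward and first backward, and exact second derivatives have required new code [1, 5, 6]. The most recent such kernel, FlashBoB of Givans, Crawshaw and Liu [1], uses $\Theta(N^2d)$ FLOPs and $\Theta(N^2d^2/M)$ memory transfers for sequence length $N$ and cache size $M$. Its lower bound rests on the observation that one BoB call can compute forward attention. The converse would settle whether a new kernel is needed at all:

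*How many calls to the existing attention kernels does exact BoB require?*

A lower bound faces two obstacles. First, finite differences of two backward calls converge to BoB, so no invariant that survives limits can separate the two problems. Second, a reduction may be adaptive. It may change the scores, append nonlinear features to the tokens, and feed one call's answer into the next.

We overcome both by studying how the output responds to a single query–key pair. After an exponential is divided out, this response is cubic in the key for BoB and quadratic in the supplied key features for a backward call. We turn any exact reduction into an analytic identity in one query and one key. A transcendence argument removes every call with altered scores, and a count of Taylor coefficients bounds what the other calls can produce. We obtain three results.

- **The cost of black-box BoB.** We give an exact reduction with $2d+5$ calls and a lower bound of $3d/2-4$. Wider calls do not help: the best reduction exceeds FlashBoB by a factor $\Theta(d)$ in both FLOPs and memory traffic (Corollary 4.3).
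- **A strict hierarchy of kernels.** For all fixed orders $p>\ell$ and every cap $w\ge Cd$ on the head dimension of a call, we determine the number of calls up to a constant factor (Theorem 4.4). No finite set of attention derivative kernels is closed under differentiation at constant overhead.
- **Inexact kernels.** With kernel error $\varepsilon$, our reductions have error $O(\varepsilon)$. Below the threshold, the error is $\Omega(\varepsilon^{1-\theta})$ for some $\theta>0$ (Theorem 4.5).

## 2 Related Work

**Attention kernels and I/O bounds.** GradMem [5], FlashBack [6] and FlashBoB [1] implement the double backward directly. The lower bounds of [1, 7, 8] give the same large-cache traffic, $\Omega(N^2d^2/M)$, for the forward, backward and double backward. They do not distinguish the orders. We know of no earlier superconstant lower bound for a reduction between them.

**Simulating attention with attention.** Yu and Alman [9] simulate a long-context Transformer by oracle calls to short-context ones. We keep the length fixed and vary the derivative order. Panigrahi et al. [10] simulate training inside a Transformer, dropping the query and key gradients to keep the simulator small. Our tokenwise bound already applies to the exact query gradient, at any depth. It concerns real arithmetic without positional encodings, and is incomparable with finite-precision bounds such as those of [11].

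**Finite differences.** Central differences of gradients are a classical substitute for Hessian-vector products and remain in use at scale [12]. With gradient error $\varepsilon$ they attain error $O(\varepsilon^{2/3})$. Theorem 4.5 shows that some loss in the exponent is unavoidable.

**Sources of the techniques.** Row-wise Kronecker products are the standard way to factor Hadamard products, and Alman and Song [13] use them for attention gradients. Our adversary follows the differential approach of Abelson [14]. Lemma C.2 is a dimension analogue of the pinning lemma [15, 16]. Lemma B.1 is a Borel-type independence statement, derived from Ax's theorem [17] by the usual shortest-relation argument. The dimension count is in the spirit of [18, 19], and viewing attention as a map on measures is standard [20].

## 3 Background and Preliminaries

**Attention and its derivatives.** Let $X=(Q,K,V,G)$ consist of four matrices with $N$ rows and a common number of columns, the *width*. The matrix $G$ is the upstream gradient, written $dO$ in [1]. We absorb the score scale into $Q$ and write rows in lowercase. For a bias $B\in\mathbb R^{N\times N}$, put

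$$S=QK^\top,\qquad L_i=\log\frac1N\sum_j e^{S_{ij}+B_{ij}},\qquad P_{ij}=\frac1N e^{S_{ij}+B_{ij}-L_i},\qquad O=PV,$$

$$dP=GV^\top,\qquad D_i=g_i\cdot o_i,\qquad dS=P\odot(dP-D).$$

Row scalars are broadcast along their rows. Our $L$ is the usual log-normalizer minus $\log N$.

Let $\Psi=\langle G,O\rangle$, and let $\partial_U$ be the derivative in $X$ along a fixed direction $U$. The kernels of order $0$ and of order $p\ge1$ are

$$\mathsf A_0=(O,L),\qquad \mathsf A_p=\nabla_X\,\partial_{U_1}\cdots\partial_{U_{p-1}}\Psi .$$

Thus $\mathsf A_1=(dS\,K,\ dS^\top Q,\ P^\top G,\ O)$ is the backward, and BoB is $\mathsf A_2$ with $U_1=(U_Q,U_K,U_V,0)$. Our lower bounds use only directions whose $V$ and $G$ components vanish.

**Calls and wrappers.** A *level-$\ell$ call of width $w$* supplies arbitrary arguments of size $N\times w$ and receives $\mathsf A_0,\dots,\mathsf A_\ell$. It runs with the bias $B$ or its transpose. A level-1 call is one forward and backward of FlashAttention.

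A *wrapper* is a deterministic algorithm that makes $m$ such calls, choosing their arguments adaptively, in order to compute $\mathsf A_p$ at width $d$. Its *pattern*, fixed in advance, lists the widths $w_1,\dots,w_m$ and says which calls are transposed. Its *total width* is $\sum_t w_t$.

**Two models.** Some restriction must prevent a wrapper from ignoring the kernels and doing the work itself. We consider two.

- A **bias-blind** wrapper must be correct for every $B$ but cannot read $B$. Its call arguments and output are arbitrary functions of the $N\times d$ inputs and the earlier answers. They may mix tokens, depend on positions and on $N$, and be discontinuous.
- A **tokenwise** wrapper need only be correct for $B=0$, on all inputs of all lengths. Row $i$ of each call argument, and of the output, is a real-analytic function of row $i$ of the inputs and earlier answers. These functions have open domains and do not depend on $i$ or $N$.

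The first model hides the bias but permits any computation. The second hides nothing. Except in §4.4 and Appendix E, the positive constants $c,C$ and all implied constants depend only on $p$ and $\ell$.

## 4 Black-Box BoB: Algorithm and Analysis

We give the reduction for BoB (§4.1), state the lower bound (§4.2), and extend both to every order (§4.3). We then consider inexact kernels (§4.4).

### 4.1 Algorithm

Write $a\star Y=\operatorname{diag}(a)Y$ and $\mathcal J(Y)=P\odot(Y-\operatorname{rowsum}(P\odot Y))$. Following [1, §4.2], define

$$F=U_QK^\top+QU_K^\top,\qquad \alpha=\operatorname{rowsum}(P\odot F),$$

$$\widetilde P=F\odot dP+GU_V^\top-D\star F-\alpha\star dP,\qquad \widetilde S=\mathcal J(\widetilde P).\tag{1}$$

The four BoB outputs derived there are

$$\begin{aligned}\widetilde Q&=\widetilde SK+dS\,U_K,&\widetilde K&=\widetilde S^\top Q+dS^\top U_Q,\\ \widetilde V&=(P\odot(F-\alpha))^\top G,&\widetilde G&=PU_V+(P\odot(F-\alpha))V.\end{aligned}\tag{2}$$

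Let $\mathrm{Call}(G',V')$ be a level-1 call with the original $Q,K,B$. It returns $PV'$, $P^\top G'$, $\mathcal J(G'V'^\top)K$ and $\mathcal J(G'V'^\top)^\top Q$. Let $a_1,\dots,a_{2d}$ be the columns of $[U_Q,Q]$ and $b_1,\dots,b_{2d}$ those of $[K,U_K]$, so that $F=\sum_r a_rb_r^\top$.

**Algorithm 1 (exact BoB from first-order kernels).**

1. Run $\mathrm{Call}(G,V)$ and form $O$ and $D$.
2. For $r=1,\dots,2d$, run $\mathrm{Call}(a_r\star G,\ b_r\star V)$. Write $O_r=P(b_r\star V)$ and $Z_r=P^\top(a_r\star G)$.
3. Run $\mathrm{Call}(G,U_V)$, $\mathrm{Call}(-D\star U_Q,K)$ and $\mathrm{Call}(-D\star Q,U_K)$.
4. Set $\alpha_i=u_{Q,i}\cdot(PK)_i+q_i\cdot(PU_K)_i$ and run $\mathrm{Call}(-\alpha\star G,V)$.
5. Sum the query gradients from steps 2–4 to get $\widetilde SK$, and the key gradients to get $\widetilde S^\top Q$.
6. Complete (2) using
$$\widetilde G=PU_V+\sum_r a_r\star O_r-\alpha\star O,\qquad \widetilde V=\sum_r b_r\star Z_r-P^\top(\alpha\star G),$$
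and, for $r\le d$,
$$(dS\,U_K)_{ir}=g_i\cdot(O_{d+r})_i-D_i(PU_K)_{ir},\qquad (dS^\top U_Q)_{jr}=v_j\cdot(Z_r)_j-(P^\top(D\star U_Q))_{jr}.$$

**Proposition 4.1 (Correctness).** *Algorithm 1 computes BoB with $2d+5$ calls of width $d$. It is both bias-blind and tokenwise.*

The proof is in Appendix A.

### 4.2 Lower bound and optimality

Fix $p>\ell\ge0$. Write $p+1=n_0+\dots+n_\ell$ with integers $n_0\ge\dots\ge n_\ell\ge n_0-1$, so that $n_0=\lceil(p+1)/(\ell+1)\rceil$. Define the *capacity* of a call of width $w$ by

$$\gamma(w)=\prod_{s=0}^{\ell}\min(w,d^{\,n_s}).\tag{3}$$

**Theorem 4.2 (Capacity bound).** *Suppose a wrapper computes $\mathsf A_p$ at width $d$ using level-$\ell$ calls of widths $w_1,\dots,w_m$. Suppose it is either (a) bias-blind, with $N\ge C(d+\sum_tw_t)^2$, or (b) tokenwise. Then*

$$\sum_t\gamma(w_t)\ \ge\ c\,d^{\,p+1}.\tag{4}$$

*In case (a) with $(p,\ell)=(2,1)$, moreover,*

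$$\sum_t(2w_t+1)(w_t+2)\ \ge\ d^2(3d+1).\tag{5}$$

Appendix B proves the common algebraic step. Appendices C and D prove cases (a) and (b).

*Remark.* Since $\gamma(w)\ge\min(w,d^{p+1})$, inequality (4) is automatic when the total width exceeds $d^{p+1}$. Hence $N\ge Cd^{2p+2}$ always suffices for (4). Case (a) also holds under a causal mask, because the proof needs only an unmasked square block.

*Remark.* An encoder Transformer with analytic feed-forward and normalization layers and no positional encoding is a level-0 tokenwise wrapper. To output the exact gradient of one width-$d$ head, it needs total head dimension $\Omega(d^2)$, whatever its depth and feed-forward size.

**Corollary 4.3 (The cost of black-box BoB).**

1. *For $N\ge Cd^4$, the least number $m$ of level-1 calls of width at most $d$ with which a bias-blind wrapper computes BoB satisfies*
$$\frac{3d}2-4\ \le\ \frac{d^2(3d+1)}{(2d+1)(d+2)}\ \le\ m\ \le\ 2d+5 .$$
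*For tokenwise wrappers the least number is $\Theta(d)$.*
2. *Allow any widths, and charge a width-$w$ call the FlashAttention costs of $N^2w$ FLOPs and $N^2w^2/M$ transfers. The optimal costs of BoB are then $\Theta(N^2d^2)$ FLOPs and $\Theta(N^2d^3/M)$ transfers. This holds for tokenwise wrappers, and for bias-blind wrappers with $N\ge Cd^6$.*

*Proof.* The upper bounds are Proposition 4.1. In part 1, an optimal wrapper has total width $O(d^2)$, so (5) applies. The remaining lower bounds follow from (4), since here $\gamma(w)\le\min(wd,w^2)$. ∎

The range in part 1 is $93\le m\le133$ at $d=64$, and $189\le m\le261$ at $d=128$.

### 4.3 All derivative orders

**Theorem 4.4 (Hierarchy).** *Fix $p>\ell\ge0$. Consider tokenwise wrappers, or bias-blind wrappers with $N\ge Cd^{2p+2}$. For every $w\ge Cd$, the least number of level-$\ell$ calls of width at most $w$ needed to compute $\mathsf A_p$ is*

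$$\Theta\Bigl(\prod_{s=0}^{\ell}\bigl\lceil d^{\,n_s}/w\bigr\rceil\Bigr).$$

*For $w=\Theta(d)$ this is $\Theta(d^{p-\ell})$. With no cap on widths, the least total width is $\Theta(d^{\lceil(p+1)/(\ell+1)\rceil})$.*

The proof is in Appendix A. Each entry below gives the number of width-$O(d)$ calls, followed by the least total width, up to constants.

| Target | From the forward | From the backward | From BoB |
|---|---|---|---|
| Backward | $d;\ d^2$ | | |
| BoB | $d^2;\ d^3$ | $d;\ d^2$ | |
| Third order | $d^3;\ d^4$ | $d^2;\ d^2$ | $d;\ d^2$ |
| Fourth order | $d^4;\ d^5$ | $d^3;\ d^3$ | $d^2;\ d^2$ |

*Remark.* Wide calls save no work for BoB, but they save a factor $d$ when third derivatives are built from the backward. In total width, a BoB kernel is asymptotically no better than the backward for that task.

### 4.4 Inexact kernels

Now confine the entries of the inputs and bias to $[-1,1]$, and the call arguments to any fixed cube. An adversary may change each entry of each answer by at most $\varepsilon$. The wrapper may depend on $\varepsilon$ and need only approximate its target.

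The wrappers constructed above have error $O(\varepsilon)$ once the cube is large enough, because they compose analytic maps over a compact set. Fewer calls cannot achieve this.

**Theorem 4.5 (Loss of digits).** *Fix $N$, $d$ and a pattern with $N\ge C(d+\sum_tw_t)^2$. Suppose the pattern violates (4), or violates (5) with $(p,\ell)=(2,1)$. There are $\theta,c'>0$ such that, for all small $\varepsilon$, every bias-blind wrapper with this pattern has worst-case entrywise error at least $c'\varepsilon^{1-\theta}$.*

The proof is in Appendix E. The constants may depend on $N$, $d$, the pattern and the cube.

## 5 Discussion

In both models, a dedicated BoB kernel gains a factor $\Theta(d)$ over every use of the first-order kernels, and the gap recurs at each higher order.

The proofs also identify what the backward lacks. It forms two query–key products, $S$ and $dP$, but uses the second only linearly. Consider a kernel that evaluates $(e^{B+S}\odot(RY^\top)^{\odot r})Y_0$ for a chosen integer $r$. By Lemma A.1(i) and polarization, it yields every fixed derivative order in $O(1)$ calls of width $O(d)$. Exposing one entrywise power therefore collapses the hierarchy.

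**Limitations.** The bias-blind bound needs long sequences. Some such condition is necessary, since $\lceil N/d\rceil$ forward calls reveal $P$, but we do not locate the threshold between $d^2$ and $d^4$. The leading constant for BoB remains between $3/2$ and $2$. Neither model covers calls on sub-blocks of the sequence, programmable score functions, or position-dependent wrappers specialized to $B=0$. The exponent in Theorem 4.5 is not explicit, so the theorem does not say that finite differences are inadequate at any particular precision. We report no experiments.

## A Proofs of Proposition 4.1 and Theorem 4.4

*Proof of Proposition 4.1.* We have $(a_r\star G)(b_r\star V)^\top=a_rb_r^\top\odot dP$. Hence the matrices $G'V'^\top$ used in steps 2–4 sum to $\widetilde P$ in (1). Since $\mathcal J$ is linear, step 5 is correct.

The formula for $\alpha$ follows from the definition of $F$. The first two formulas of step 6 follow from $P\odot F=\sum_r\operatorname{diag}(a_r)P\operatorname{diag}(b_r)$. The last two follow from $dS_{ij}=P_{ij}(g_i\cdot v_j-D_i)$. Every product with $P$ or $P^\top$ in these formulas is returned by a call, and all other operations are row-wise. ∎

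For general orders, write $\partial_I=\prod_{a\in I}\partial_{U_a}$. The chain and product rules give

$$\partial_IP=P\odot\sum_{\pi}\ \bigodot_{J\in\pi}\partial_J(S-L),\qquad \partial_I\,dS=\sum_{J\subseteq I}\partial_{I\setminus J}P\odot\partial_J(dP-D),\tag{6}$$

where $\pi$ ranges over the set partitions of $I$. Call the matrices $\partial_J(S-L)$ and $\partial_J(dP-D)$ *factors*. Because $S$ and $dP$ are bilinear, entry $(i,j)$ of a factor is a sum of at most two inner products of a query-side row $i$ with a key-side row $j$, minus a row scalar. Each term of $\partial_IP$ has at most $|I|$ factors, and each term of $\partial_I\,dS$ has at most $|I|+1$.

An *$r$-sum of width $w$* is a matrix

$$\tfrac1N\bigl(e^{B+QK^\top}\odot R_1Y_1^\top\odot\dots\odot R_rY_r^\top\bigr)Y_0,$$

or the same expression with $B^\top$. The exponential is entrywise, and $Q,K,R_a,Y_a$ have at most $w$ columns. All-ones factors are allowed, so $r$-sums include shorter sums.

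**Lemma A.1 (Normal form).** *Fix $r\ge0$. Using row-wise analytic maps that do not depend on the row or on $N$:*

*(i) $\mathsf A_r$ at width $w$ can be computed from $O(1)$ $r$-sums of width $O(w)$;*

*(ii) an $r$-sum of width $w$ can be computed from $O(1)$ level-$r$ calls of width $O(w)$.*

*Proof.* (i) Both $e^L$ and $e^L\star O$ are 0-sums, which settles $r=0$.

For $r\ge1$ we have $\mathsf A_r=\partial_{[r-1]}(dS\,K,\ dS^\top Q,\ P^\top G,\ PV)$. By (6), each component is a sum of $O(1)$ $r$-sums, once the row scalars are known. The scale $e^{-L}$ is applied to the result of an ordinary sum and is absorbed into $Y_0$ in a transposed one.

To obtain the row scalars, apply $\partial_I$ to $\sum_jP_{ij}=1$ and to $\sum_jdS_{ij}=0$, for $I\subseteq[r-1]$ in order of increasing size. By (6), the first equation expresses $\partial_IL$, for $I\ne\emptyset$, through $r$-sums involving only earlier scalars. The second then does the same for $\partial_ID$.

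(ii) Fix a row $i$ and draw $j$ with probability $P_{ij}$. Put $f_a=(R_aY_a^\top)_{ij}$ for $a\ge1$, and let $f_0$ be row $j$ of $Y_0$. Row $i$ of the sum is $e^{L_i}\,\mathbb E[f_0f_1\cdots f_r]$. For $r=0$ one forward call gives it.

For $r\ge1$, use keys $[K,Y_0,Y_2,\dots,Y_r]$, queries $[Q,0,\dots,0]$ and $(G,V)=(R_1,Y_1)$, padded with zeros to a common width. Row $i$ contributes $\mathbb Ef_1$ to $\Psi$, and moving the added query coordinates tilts the law of $j$ exponentially. Take as directions the matrices $R_2,\dots,R_r$, each placed in the query block facing its $Y_a$. The block of the query gradient facing $Y_0$ is then the joint cumulant of $f_0,\dots,f_r$.

The same construction gives the cumulant of every subfamily containing $f_0$. For a subfamily without $f_0$, let one of its matrices $Y_a$ play the role of $Y_0$, and contract the result with row $i$ of $R_a$. The required moment is a fixed polynomial in these cumulants. ∎

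*Proof of Theorem 4.4.* For the upper bound, Lemma A.1 reduces the task to computing a $p$-sum of width $O(d)$ from $\ell$-sums.

Split $Y_0,\dots,Y_p$ into groups of sizes $n_0,\dots,n_\ell$, with $Y_0$ in group $0$. For $s\ge1$, row-wise Kronecker products write the Hadamard product of the factors in group $s$ as a single $RY^\top$ with $O(d^{n_s})$ columns. For group $0$, use the row-wise Kronecker product of its matrices as the new $Y_0$, and afterwards contract each output row with the corresponding rows of the $R_a$.

Cut each of these $\ell+1$ wide objects into blocks of $\Theta(w)$ columns and expand by linearity. This gives $O(\prod_s\lceil d^{n_s}/w\rceil)$ $\ell$-sums. For a small enough block size, each costs $O(1)$ calls of width at most $w$. Taking $w=Cd^{n_0}$ gives total width $O(d^{n_0})$.

For the lower bounds, (4) gives
$$m\ge cd^{p+1}/\gamma(w)=c\prod_s\max(1,d^{n_s}/w).$$
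Since $\gamma(w_t)\le w_td^{p+1-n_0}$, it also gives $\sum_tw_t\ge cd^{n_0}$. ∎

## B Identities in one query and one key

Let $x$ and $y$ range over open Euclidean balls. A function has *finite rank* if it is a finite sum $\sum_r\varphi_r(x)\psi_r(y)$ with analytic $\varphi_r,\psi_r$. The *rank* of $H$ is the dimension of the span of the functions $H(x,\cdot)$. For a polynomial, this is the dimension of the span of the coefficients of the monomials in $x$. A function is *additive* if it has the form $\varphi(x)+\psi(y)$.

We use the following case of Ax's theorem [17, Theorem 3]. If analytic functions $f_1,\dots,f_r$ on a ball are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

**Lemma B.1 (Separating the scores).** *Suppose $\sum_ta_te^{\sigma_t}=0$, where all $a_t$ and $\sigma_t$ have finite rank. Group together terms whose exponents differ by an additive function. Then each group sums to zero.*

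*Proof.* Finite-rank functions form an integral domain closed under partial derivatives. Let $\mathbb K$ be its fraction field. The exponential of an additive function has rank one, so each group merges into a single term. It suffices to show that exponentials from distinct groups are linearly independent over $\mathbb K$.

Suppose not. Take a relation with the fewest terms, over all choices of finite-rank exponents, and divide by its first term:
$$1+\sum_{t\ge2}b_te^{\sigma_t}=0 .$$
Here $b_t\in\mathbb K\setminus\{0\}$ and no $\sigma_t$ is additive. Each partial derivative of this relation is shorter, so all its coefficients vanish. Hence $b_2e^{\sigma_2}$ is constant. This gives $ae^\sigma=b$ with $a,b,\sigma$ of finite rank, $a\ne0$, and $\sigma$ not additive.

Let $\mathbb F$ be the field generated over $\mathbb R$ by the finitely many functions of $y$ occurring in $a,b,\sigma$. Choose a ball of points $x$ on which $a(x,\cdot)\not\equiv0$. For these $x$, both $\sigma(x,\cdot)$ and $e^{\sigma(x,\cdot)}$ lie in $\mathbb F$.

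Since $\sigma$ is not additive, the class of $\sigma(x,\cdot)$ modulo constants is a nonconstant analytic function of $x$. It takes uncountably many values on that ball, so arbitrarily many of them are linearly independent over $\mathbb Q$. By Ax's theorem, $\mathbb F$ has infinite transcendence degree. But $\mathbb F$ is finitely generated, a contradiction. ∎

**Proposition B.2 (Two-token bound).** *Let $x$ include $q\in\mathbb R^d$ among its coordinates, and let $y\in\mathbb R^{O(d)}$ include $k\in\mathbb R^d$. Suppose that on a product of balls*

$$e^{q\cdot k}(T+T')=H_*+\sum_te^{\sigma_t}H_t,\tag{7}$$

*where:*

- *$T$ is a polynomial, homogeneous of degree $p+1$ in $y$;*
- *$T'$ is a polynomial of degree at most $p$ in $y$, with coefficients analytic in $x$;*
- *$H_*$ and the $\sigma_t$ have finite rank;*
- *$H_t$ is a polynomial of degree at most $\ell+1$ in $O(w_t)$ analytic functions of $y$, with coefficients analytic in $x$.*

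*Then $\operatorname{rank}T\le\sum_t\operatorname{rank}H_t$ and $\operatorname{rank}T\le C\sum_t\gamma(w_t)$.*

*Proof.* Apply Lemma B.1 and keep the group of the exponent $q\cdot k$. This exponent is not additive, so the group excludes $H_*$. Summing over the indices $t$ in the group,
$$T+T'=\sum_te^{\varphi_t(x)}e^{\psi_t(y)}H_t .$$

Fix $y_0$, and let $[f]_n$ be the homogeneous part of degree $n$ in the Taylor series of $f$ at $y_0$. The linear map $[\cdot]_{p+1}$ sends the left side to $T(x,y-y_0)$. This proves the first inequality.

Let $\mathcal W_t$ be spanned by $1$ and the $O(w_t)$ functions in $H_t$. For every $x$, the function $e^{\psi_t}H_t(x,\cdot)$ lies in the span of products $f_0f_1\cdots f_\ell$ with $f_0\in e^{\psi_t}\mathcal W_t$ and $f_1,\dots,f_\ell\in\mathcal W_t$. We have
$$[f_0\cdots f_\ell]_{p+1}=\sum_{\nu_0+\dots+\nu_\ell=p+1}\ \prod_s[f_s]_{\nu_s}.$$

As $f_s$ varies, $[f_s]_{\nu_s}$ ranges over a space of dimension $O(w_t)$. It is also a form of degree $\nu_s$ in $O(d)$ variables, so that dimension is $O(\min(w_t,d^{\nu_s}))$. Term $t$ therefore contributes a space of dimension at most
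$$C\max_{\nu_0+\dots+\nu_\ell=p+1}\ \prod_s\min(w_t,d^{\nu_s}).$$
The function $\nu\mapsto\min(\log w_t,\nu\log d)$ is concave, so the balanced split attains the maximum, which is $\gamma(w_t)$. ∎

## C Proof of Theorem 4.2(a)

Take directions $U_1,\dots,U_p$ with only $Q$ and $K$ components, whose rows we call $u_a$ and $z_a$. The last direction tests the output:
$$\phi(B)=\langle\mathsf A_p,U_p\rangle=\partial_{[p]}\Psi .$$
A *configuration* consists of $N$ query tokens $x_i=(q,g,u_1,\dots,u_p)_i$ and $N$ key tokens $y_j=(k,v,z_1,\dots,z_p)_j$.

Fix a pattern. Call a configuration *solvable* if, for some bias and some fixed call arguments, $\nabla_B\phi$ lies in the span of the $B$-gradients of the entries of the answers. We show that a correct wrapper makes every configuration solvable, whereas for a pattern below the threshold almost none are.

**Lemma C.1 (Response to the bias).** *For each level $\ell$, width $w$ and choice of transposition, there are polynomials $s,h$ on $\mathbb R^{O(w)}\times\mathbb R^{O(w)}$ with the following property. For any arguments and bias, and any linear functional $\Lambda$ of the answer, there are vectors $\xi_i,\eta_j$ with*
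$$\frac{\partial\Lambda}{\partial B_{ij}}=\frac{e^{B_{ij}}}N\,e^{s(\xi_i,\eta_j)}\,h(\xi_i,\eta_j)\qquad\text{for all }i,j.$$
*The polynomial $h$ has degree at most $\ell+1$ in each argument. For $\ell=1$ its rank is at most $(2w+1)(w+2)$.*

*Proof.* We have $\partial L_i/\partial B_{ij}=P_{ij}$ and $\nabla_B\Psi=dS$. A linear functional of $O$ is $\Psi$ with another $G$. A linear functional of $\mathsf A_r$ is $\partial_{[r]}\Psi$ for a suitable last direction, so its $B$-gradient is $\partial_{[r]}\,dS$.

Let $\xi_i$ collect the query-side rows and row scalars in these expressions, and let $\eta_j$ collect the key-side rows. Put $s=q\cdot k-L$. By (6), the gradient is $P$ times a sum of products of at most $\ell+1$ factors, each affine in $\xi_i$ and in $\eta_j$.

For $\ell=1$, the output $\mathsf A_1$ contains $O$, so $\Lambda=\partial_U\Psi+\sum_i\lambda_iL_i$ and
$$h=\partial_U(S-L)\odot(dP-D)+\bigl(\partial_U(dP-D)+\lambda\bigr).$$
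The two terms have ranks at most $(2w+1)(w+1)$ and $2w+1$. Transposition exchanges $\xi$ and $\eta$. ∎

The vectors $\xi_i,\eta_j$ may depend on the entire configuration. The next lemma removes this dependence.

**Lemma C.2 (Localization).** *Let $\Delta(x,\xi;y,\eta)$ be analytic on $\mathbb R^n\times\mathbb R^n$, and let $N>n^2$. Consider the configurations for which there exist $\xi_i,\eta_j$ with $\Delta(x_i,\xi_i;y_j,\eta_j)=0$ for all $i,j\in[N]$. If they do not form a null set, then there are analytic maps $\xi(x),\eta(y)$ on open balls with $\Delta(x,\xi(x);y,\eta(y))\equiv0$.*

*Proof.* The solutions of the $N^2$ equations form a real-analytic set, which is a countable union of analytic submanifolds [21, §2]. By Sard's theorem, on one of them, $\mathcal M$, the projection to configurations is a submersion somewhere.

Call each $(x_i,\xi_i)$ a row block and each $(y_j,\eta_j)$ a column block. Shrink $\mathcal M$ so that the projection to configurations is a submersion everywhere, and so that the projection $\pi_A$ to each set $A$ of blocks has constant rank.

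Fix a point of $\mathcal M$. In its cotangent space, let $\mathcal C_A$ be spanned by the differentials of all coordinates in $A$. Let $\mathcal T_b\subseteq\mathcal C_b$ be spanned by those of the token in block $b$. The spaces $\mathcal T_b$ are independent, so a subspace of dimension less than $N$ meets fewer than $N$ of them nontrivially. Also $\dim\mathcal C_A\le n|A|$.

We can therefore choose columns $j_1,\dots,j_{n+1}$ in turn so that, with $A_r=\{j_1,\dots,j_r\}$,
$$\mathcal T_{j_{r+1}}\cap\mathcal C_{A_r}=0\qquad(0\le r\le n).$$
We can then choose a row $i$ with $\mathcal T_i\cap\mathcal C_{A_n}=0$.

The $n+2$ nested spaces $\mathcal C_i\cap\mathcal C_{A_r}$, for $0\le r\le n+1$, have dimension at most $n$. Two consecutive ones coincide, say at $r$ and $r+1$. Put $A=A_r$ and $j=j_{r+1}$. Modulo $\mathcal C_A$, the spaces $\mathcal C_i$ and $\mathcal C_j$ intersect trivially, and $\mathcal T_i$ and $\mathcal T_j$ keep their dimensions.

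Restrict to the fiber of $\pi_A$ through our point. Its cotangent space is the quotient by $\mathcal C_A$. On this fiber $\pi_i$ and $\pi_j$ have constant rank, and the rank of $(\pi_i,\pi_j)$ is the sum of their ranks. By the constant rank theorem, their local images are analytic manifolds $\mathcal M_i,\mathcal M_j$, and $(\pi_i,\pi_j)$ is a submersion into $\mathcal M_i\times\mathcal M_j$. Hence $\Delta$ vanishes on a product neighborhood there.

Finally, $\mathcal M_i$ and $\mathcal M_j$ project submersively to their token coordinates. Analytic local sections of these projections give $\xi(x)$ and $\eta(y)$. ∎

**Proposition C.3.** *Let $N\ge C(d+\sum_tw_t)^2$. If the solvable configurations do not form a null set, then (4) holds, and so does (5) when $(p,\ell)=(2,1)$.*

*Proof.* We have $\nabla_B\phi=\partial_{[p]}\,dS$. In its expansion (6), every factor is affine in $y_j$, and exactly one term has $p+1$ factors. Hence
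$$\frac{\partial\phi}{\partial B_{ij}}=\frac{e^{B_{ij}}}N\,e^{q_i\cdot k_j-L_i}\,(T+T'),\qquad T(x,y)=(g\cdot v)\prod_{a=1}^p(u_a\cdot k+q\cdot z_a).$$
Here $T'$ is a fixed polynomial in $x_i$, $y_j$ and $O(1)$ row scalars, of degree at most $p$ in $y_j$.

For a solvable configuration, apply Lemma C.1 to each call and cancel $e^{B_{ij}}/N$. Every pair $(i,j)$ then satisfies one and the same analytic equation,
$$e^{q\cdot k-L}(T+T')=\sum_te^{s_t(\xi_t,\eta_t)}h_t(\xi_t,\eta_t).$$
Treat the row scalars and all $\xi_t,\eta_t$ as unknowns. Lemma C.2 applies with $n=O(d+\sum_tw_t)$ and makes them analytic functions of a single token. Multiplying by $e^{L(x)}$ gives (7), with $H_*=0$ and $\operatorname{rank}H_t\le\operatorname{rank}h_t$.

The coefficients of $T$ include every product of one coordinate of $v$ with $p$ coordinates of $k$. Therefore
$$\operatorname{rank}T\ge d\binom{d+p-1}{p}\ge\frac{d^{p+1}}{p!},\tag{8}$$
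and Proposition B.2 gives (4).

For $p=2$, the coefficients span four families of polynomials, no two of which share a monomial:
$$v_ak_bk_e,\qquad v_ak_bz_{1,e},\qquad v_ak_bz_{2,e},\qquad v_a(z_{1,b}z_{2,e}+z_{1,e}z_{2,b}).$$
Their spans have dimensions $d\binom{d+1}2$, $d^3$, $d^3$ and $d\binom{d+1}2$. Thus $\operatorname{rank}T=d^2(3d+1)$, and the first inequality of Proposition B.2 gives (5). ∎

*Proof of Theorem 4.2(a).* By Proposition C.3, it suffices to show that every configuration is solvable. Fix one, and let $\mathcal B_0=\mathbb R^{N\times N}$.

Suppose $\mathcal B_{t-1}$ is a nonempty manifold of biases on which the first $t-1$ answers are constant. The arguments of call $t$ are then constant on it. With those arguments fixed, the answer is a smooth function $a_t(B)$. Pass to a nonempty open subset of $\mathcal B_{t-1}$ on which the restriction of $a_t$ has constant rank, and let $\mathcal B_t$ be a nonempty level set there. Its tangent space is that of $\mathcal B_{t-1}$ intersected with $\ker a_t'(B)$.

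The tangent space of $\mathcal B_m$ is therefore $\bigcap_t\ker a_t'(B)$. The wrapper's output is constant on $\mathcal B_m$, so $\phi$ is too. Hence $\nabla_B\phi$ is orthogonal to this intersection, and lies in the span of the rows of the Jacobians $a_t'(B)$. ∎

## D Proof of Theorem 4.2(b)

By Lemma A.1(i), replace call $t$ with $O(1)$ $\ell$-sums of width $O(w_t)$ and row-wise analytic maps. If the distinct tokens $b$ occur with frequencies $\pi_b$, the value of a sum at token $a$ is
$$\sum_b\pi_b\,\kappa(\xi_a,\eta_b),\qquad\kappa=e^sh .$$
Here $\xi_a,\eta_b\in\mathbb R^{O(w_t)}$ are previously computed features, $s$ is bilinear, and $h$ is a vector of polynomials of degree at most $\ell+1$ in $\eta$.

Use directions with only a $Q$ component, and three kinds of token:

- the zero token;
- a token $x$ carrying $(q,g,u_1,\dots,u_{p-1})$, with zero key and value;
- a token $y$ carrying $(k,v)$, with all other entries zero.

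Give them frequencies $1-\delta-\epsilon$, $\delta$ and $\epsilon$. The formula above defines the whole computation for real $(x,y,\delta,\epsilon)$ near zero. It is analytic there, because at zero it coincides with the run on the all-zero input. It is correct for positive rational frequencies, so by continuity it is correct at $\delta=0$ for small $\epsilon\ge0$. Set $\delta=0$, and write a dot for the derivative in $\epsilon$ at $0$.

**The target.** At token $x$,
$$g\cdot o=\frac{\epsilon\,e^{q\cdot k}\,(g\cdot v)}{1-\epsilon+\epsilon\,e^{q\cdot k}} .$$
Pair the query component of $\mathsf A_p$ with a vector $u_p$, which we append to $x$. The result is the derivative of $g\cdot o$ in $q$ along $u_1,\dots,u_p$. Its derivative in $\epsilon$ at $0$ is
$$e^{q\cdot k}\,T,\qquad T=(g\cdot v)\prod_{a=1}^p(u_a\cdot k).$$

**The wrapper.** At $\epsilon=0$, quantities stored at the zero token are constants, those at $x$ depend only on $x$, and those at $y$ depend only on $y$. Since $x$ has frequency zero, dotted quantities at the zero token depend only on $y$.

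Index the sums by $\nu$. Let $\sigma_\nu(x,y)$ and $\eta_\nu(y)$ be their scores and key features at $\epsilon=0$. Let $\mathcal H$ be the class of functions
$$H_*+\sum_\nu e^{\sigma_\nu}H_\nu,$$
where $H_*$ has finite rank and $H_\nu$ is a polynomial of degree at most $\ell+1$ in $\eta_\nu(y)$, with coefficients analytic in $x$. This class is closed under addition and under multiplication by analytic functions of $x$.

We claim that every dotted quantity at token $x$ lies in $\mathcal H$. This holds for the inputs, and the chain rule preserves it through row-wise maps. A sum has value $(1-\epsilon)\kappa(\xi_x,\eta_0)+\epsilon\,\kappa(\xi_x,\eta_y)$ at $x$. Its derivative is
$$\kappa(\xi_x,\eta_y)-\kappa(\xi_x,\eta_0)+\partial_\eta\kappa(\xi_x,\eta_0)\,\dot\eta_0+\partial_\xi\kappa(\xi_x,\eta_0)\,\dot\xi_x .$$
The first term has the form $e^{\sigma_\nu}H_\nu$. The next two have finite rank. The last lies in $\mathcal H$ by induction, which proves the claim.

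Thus $e^{q\cdot k}T\in\mathcal H$, which is an identity of the form (7) with $O(1)$ terms per call. The count (8) holds for this $T$ as well, so Proposition B.2 gives (4). ∎

## E Proof of Theorem 4.5

We use the Łojasiewicz inequality [21, Theorem 6.4]. Suppose $f_1,f_2$ are analytic near a compact semianalytic set, and $f_2$ vanishes at every point of that set where $f_1$ does. Then $|f_1|\ge c|f_2|^\beta$ on the set, for some $c,\beta>0$.

By Proposition C.3, some configuration with entries in $[-1,1]$ is not solvable. Fix it, together with its function $\phi$. Let $\omega$ range over the compact cube of all call arguments. Let $a_\omega(B)$ be the vector of exact answers, and let $J_\omega$ be its Jacobian at $B=0$. Then $\nabla\phi(0)$ lies outside the range of $J_\omega^\top$ for every $\omega$.

On the set $\mu^2+\|\lambda\|^2=1$, the function $\|\mu\nabla\phi(0)-J_\omega^\top\lambda\|^2$ therefore vanishes only where $\mu=0$. The Łojasiewicz inequality and rescaling give $c,\beta>0$ with
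$$\|\nabla\phi(0)-J_\omega^\top\lambda\|\ \ge\ c\,(1+\|\lambda\|)^{-\beta}\qquad\text{for all }\omega,\lambda.\tag{9}$$

Run the wrapper on $B=0$ with exact answers. This determines $\omega$; write $J=J_\omega$. Choose $\lambda$ to minimize
$$\rho^2=\|E\|^2+\varepsilon\|\lambda\|^2,\qquad E=\nabla\phi(0)-J^\top\lambda .$$
At the minimum, $JE=\varepsilon\lambda$, and hence $\langle\nabla\phi(0),E\rangle=\rho^2$. For a small constant $\delta>0$, set $B'=\delta\sqrt\varepsilon\,E/\rho$. Then
$$\|B'\|\le\delta\sqrt\varepsilon,\qquad\|JB'\|\le\delta\varepsilon,\qquad\langle\nabla\phi(0),B'\rangle=\delta\sqrt\varepsilon\,\rho .$$

Second derivatives are bounded uniformly in $\omega$. We can therefore fix $\delta$, independently of $\omega$ and $\varepsilon$, so that
$$\|a_\omega(B')-a_\omega(0)\|\le\delta\varepsilon+C\delta^2\varepsilon\le\varepsilon .$$
The answers given for $B=0$ are then also legal for $B'$, and the wrapper returns the same output for both. On the other hand,
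$$\phi(B')-\phi(0)\ge\delta\sqrt\varepsilon\,\rho-C\varepsilon .$$

Put $\theta=1/(2\beta+2)$. If $\|\lambda\|\ge\varepsilon^{-\theta}$, then $\sqrt\varepsilon\,\rho\ge\varepsilon\|\lambda\|\ge\varepsilon^{1-\theta}$. Otherwise (9) gives
$$\sqrt\varepsilon\,\rho\ge c\,2^{-\beta}\varepsilon^{1/2+\beta\theta}=c\,2^{-\beta}\varepsilon^{1-\theta}.$$

In either case $\phi(B')-\phi(0)=\Omega(\varepsilon^{1-\theta})$. Since $\phi$ is a fixed linear functional of the target, the common output has error $\Omega(\varepsilon^{1-\theta})$ for at least one of the two biases. ∎
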